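\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\II}{\mathcal{I}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\operatorname{HS}}
\newcommand{\tr}{\operatorname{tr}}

\title{Lower bounds for principal component analysis\\ by integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Wahl's nonasymptotic minimax and Bayes risk lower bounds for the eigenspaces of a covariance operator with arbitrary spectrum. For each pair of eigenvectors, we integrate by parts along the rotation of that pair and apply the Cauchy-Schwarz inequality to four entries of the error matrix. No large deviations, $\chi^2$-expansions or equivariant estimators are needed. The constants are explicit, and the Bayes bound holds for every value of the concentration parameter of the prior, with a better dependence on it.
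\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}
How accurately can an eigenspace of a covariance operator be recovered from $n$ Gaussian observations? When there are only two distinct eigenvalues, Cai, Ma and Wu \cite{CMW} and Vu and Lei \cite{VL} obtained lower bounds of the right order from the metric entropy of the Grassmann manifold. Wahl \cite{W1} proved a minimax lower bound for arbitrary eigenvalues. He derived it from a stronger bound on the Bayes risk for the prior proportional to $\exp(hp\tr U)$ on $SO(p)$.

We know of two earlier proofs. The original one \cite{W1} passes from an equivariant Chapman-Robbins inequality to a van Trees inequality. It measures the error in a fixed basis, which produces as a factor the squared prior mean of $U_{11}U_{22}+U_{12}U_{21}$. This factor has to be bounded below uniformly in $p$, and this is done with Weyl's integration formula and a large deviations estimate. The second proof, also due to Wahl \cite{W2}, avoids that estimate by measuring the error in the unknown eigenbasis. It reduces the problem to equivariant estimators, establishes a Cram\'er-Rao inequality for them as a limit of $\chi^2$-bounds, and ends with an optimization problem that couples all pairs of eigenvectors. It recovers the minimax bound. However, it is tied to the uniform prior and does not give the Bayes bound of \cite{W1} (see \cite[Remark 6]{W2}).

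In this paper we obtain both bounds from a single computation. From \cite{W2} we take the idea of working in the unknown eigenbasis, with the diagonal entries of the error accounting for the motion of that basis. For the uniform prior and an equivariant estimator, our identity \eqref{eq_identity} is an infinitesimal form of the identity behind \cite[Lemma 1]{W2}. Three observations then replace the remaining steps of both proofs. First, the identity holds for every estimator, and for nonuniform priors as well, because it is just an integration by parts. Second, if each diagonal entry is shared equally among the pairs that use it, then the pairs can be treated one at a time and nothing is left to optimize. Third, the same integration by parts bounds the Fisher information of the data and the prior together, and the only estimate it needs is $U_{ii}\leq 1$.

Integration by parts followed by the Cauchy-Schwarz inequality is the classical route to the van Trees inequality. See Gill and Levit \cite{GL}, who also allow parameter-dependent weights, and Jupp \cite{Jupp} for manifolds. Splitting a loss into pieces that are bounded separately is familiar from Assouad's lemma \cite{Yu}, and Gao and Zhang \cite{GZ} split over pairs in group synchronization. No result of these papers, or of \cite{W1,W2}, is used in our proofs.

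\subsection{Main minimax lower bound}
Fix a separable real Hilbert space $\HH$ and a summable sequence $\lambda_1\geq\lambda_2\geq\dots>0$. All indices range over $1,\dots,\dim\HH$, or over all positive integers if the dimension is infinite. Let $\Theta_\lambda$ be the set of operators $\Sigma=\sum_k\lambda_k\,u_k\otimes u_k$, where $(u_k)$ is an orthonormal basis of $\HH$. Under $\E_\Sigma$, the observations $X_1,\dots,X_n$ are independent with law $\mathcal{N}(0,\Sigma)$. For a set of indices $\II$, we put
\[
P_\II(\Sigma)=\sum_{i\in\II}u_i\otimes u_i,\qquad
R^*_{n,\lambda,\II}=\inf_{\hat P}\sup_{\Sigma\in\Theta_\lambda}\E_\Sigma\|\hat P-P_\II(\Sigma)\|_{\HS}^2 .
\]
Here $\|\cdot\|_{\HS}$ is the Hilbert-Schmidt norm, and $\hat P$ may be any measurable function of the observations with values in the Hilbert-Schmidt operators. If $\lambda_i=\lambda_j$ for some $i\in\II$ and $j\notin\II$, then $\Sigma$ does not determine $P_\II(\Sigma)$, and the supremum is understood to include the choice of the basis $(u_k)$. We write $a\wedge b=\min(a,b)$ and set $a/0=\infty$ for $a>0$.

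\begin{thm}\label{thm_minimax}
For every $n\geq1$, every set of indices $\II$ and every finite set of indices $\JJ$,
\begin{align}
R^*_{n,\lambda,\II}&\geq\sum_{i\in\II\cap\JJ}\sum_{j\in\JJ\setminus\II}\Big(\frac{n(\lambda_i-\lambda_j)^2}{2\lambda_i\lambda_j}+|\JJ|\Big)^{-1}\label{eq_minimax}\\
&\geq\frac23\sum_{i\in\II\cap\JJ}\sum_{j\in\JJ\setminus\II}\Big(\frac{\lambda_i\lambda_j}{n(\lambda_i-\lambda_j)^2}\wedge\frac1{|\JJ|}\Big).\label{eq_minimax_min}
\end{align}
\end{thm}

The second line follows from the first because $a/2+b\leq\frac32\max(a,b)$. For infinite $\JJ$ all its terms vanish. Maximizing over $\JJ$ therefore gives \cite[Theorem 1]{W1}, with the absolute constant $c=2/3$. (Numbered references to \cite{W1,W2} follow the arXiv versions.)

\subsection{Examples and discussion}
The bound \eqref{eq_minimax} is exact at both ends of the range of signal strengths. For large samples, multiply it by $n$, let $n\to\infty$, and then let $\JJ$ exhaust the indices. This gives
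\[
\liminf_{n\to\infty}\,nR^*_{n,\lambda,\II}\geq2\sum_{i\in\II}\sum_{j\notin\II}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2},
\]
which is the value attained by the empirical eigenprojection (see \cite[Section 1.3]{W1}).

For small gaps, take $\HH=\R^p$, $\JJ=\{1,\dots,p\}$ and $|\II|=d\in\{1,\dots,p-1\}$, and let all eigenvalues tend to $1$. The right-hand side of \eqref{eq_minimax} tends to $d(p-d)/p$, which is the loss of the constant estimator $(d/p)I_p$. In particular, the factor $2/3$ in \eqref{eq_minimax_min} cannot be replaced by a number larger than $1$.

Between these extremes, consider the spiked model $\lambda_1=\dots=\lambda_d>\lambda_{d+1}=\dots=\lambda_p$. Then \eqref{eq_minimax} reads
\[
R^*_{n,\lambda,\{1,\dots,d\}}\geq d(p-d)\Big(\frac{n(\lambda_d-\lambda_{d+1})^2}{2\lambda_d\lambda_{d+1}}+p\Big)^{-1},
\]
an explicit form of the bound of \cite{CMW,VL}. Consequences of \eqref{eq_minimax_min} for polynomially and exponentially decaying eigenvalues are worked out in \cite[Section 1.3]{W1}.

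\subsection{Main Bayes risk lower bound}\label{sec_bayes}
Now let $\HH=\R^p$ with $p\geq2$, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. We write $dU$ for the Haar probability measure on the special orthogonal group $SO(p)$ and $u_1,\dots,u_p$ for the columns of $U$. For $\II\subseteq\{1,\dots,p\}$ we put $P_\II(U)=\sum_{i\in\II}u_iu_i^T$. Under $\E_U$, the sample $X=(X_1,\dots,X_n)$ has law $\mathcal{N}(0,U\Lambda U^T)^{\otimes n}$. Following \cite{W1}, we use the prior densities
\[
\pi_h(U)=\frac{\exp(hp\tr U)}{\int_{SO(p)}\exp(hp\tr V)\,dV},\qquad h\geq0.
\]

\begin{thm}\label{thm_bayes}
For every $h\geq0$, every $\II\subseteq\{1,\dots,p\}$ and every $\R^{p\times p}$-valued estimator $\hat P=\hat P(X)$,
\begin{equation}\label{eq_bayes}
\begin{split}
&\int_{SO(p)}\E_U\|\hat P-P_\II(U)\|_{\HS}^2\,\pi_h(U)\,dU\\
&\qquad\geq\sum_{i\in\II}\sum_{j\notin\II}\Big(\frac{n(\lambda_i-\lambda_j)^2}{2\lambda_i\lambda_j}+(h+1)p\Big)^{-1}.
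\end{split}
\end{equation}
\end{thm}

If $h\geq2$, then $h+1\leq h^2$, and the right-hand side is at least
\[
\frac23\sum_{i\in\II}\sum_{j\notin\II}\Big(\frac{\lambda_i\lambda_j}{n(\lambda_i-\lambda_j)^2}\wedge\frac1{h^2p}\Big).
\]
This is \cite[Theorem 2]{W1} with $c=2/3$ and $C=2$. The sharper form in \cite[Section 4.3]{W1} has the summands $2(1-\delta)\big(n(\lambda_i-\lambda_j)^2/(\lambda_i\lambda_j)+8h^2p\big)^{-1}$ for $h\geq C_\delta$. It follows as well, even with $\delta=0$ and for all $h\geq1$. Beyond this, \eqref{eq_bayes} replaces the order $h^2p$ by $hp$. The case $h=0$ can also be extracted from \cite[Corollary 2]{W2}, so for Theorem \ref{thm_minimax} our contribution is the simpler proof.

Let us check that the case $h=0$ implies the minimax bound.

\begin{proof}[Proof of Theorem \ref{thm_minimax}]
We may assume that $p=|\JJ|\geq2$. Fix an orthonormal basis $(e_k)$ of $\HH$ and identify $\HH_\JJ=\operatorname{span}\{e_k:k\in\JJ\}$ with $\R^p$. For $U\in SO(p)$, let $\Sigma_U\in\Theta_\lambda$ have the eigenvectors $u_k=Ue_k$ for $k\in\JJ$ and $u_k=e_k$ for $k\notin\JJ$. Split the sample into its components $Y$ in $\HH_\JJ$ and $Z$ in $\HH_\JJ^\perp$. Under $\Sigma_U$ these are independent, the law of $Z$ does not depend on $U$, and $Y$ follows the model of Theorem \ref{thm_bayes} with eigenvalues $(\lambda_k)_{k\in\JJ}$.

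Let $\hat P^\JJ$ be the $\JJ\times\JJ$ block of $\hat P$ in the basis $(e_k)$. The same block of $P_\II(\Sigma_U)$ is $P_{\II\cap\JJ}(U)$. Dropping all other entries and bounding the supremum from below by an average, we get from Tonelli's theorem
\[
\sup_{\Sigma\in\Theta_\lambda}\E_\Sigma\|\hat P-P_\II(\Sigma)\|_{\HS}^2
\geq\E_Z\int_{SO(p)}\E_U\|\hat P^\JJ(Y,Z)-P_{\II\cap\JJ}(U)\|_{\HS}^2\,dU,
\]
where $\E_U$ integrates over $Y$ and $\E_Z$ over $Z$. Now apply Theorem \ref{thm_bayes} with $h=0$ for each fixed value of $Z$.
\end{proof}

\subsection*{Outline}
Section \ref{sec_prelim} records the integration by parts formula and uses it to bound the Fisher information. Theorem \ref{thm_bayes} is proved in Section \ref{sec_proof}. Sections \ref{sec_substochastic} and \ref{sec_denoising} recover two related results of \cite{W1,W2} and are not needed for the main theorems.

\section{Preliminaries}\label{sec_prelim}
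From now on $U$ is random with density $\pi_h$, and $\E$ is the expectation over the pair $(X,U)$. With $e_1,\dots,e_p$ the standard basis of $\R^p$, the joint density $f$ of $(X,U)$ with respect to $dx\,dU$ satisfies
\begin{equation}\label{eq_density}
\log f(x,U)=\mathrm{const}-\sum_{m=1}^n\sum_{k=1}^p\frac{\langle x_m,u_k\rangle^2}{2\lambda_k}+hp\sum_{k=1}^p\langle e_k,u_k\rangle .
\end{equation}

\subsection{Integration by parts on the special orthogonal group}
Fix $i\neq j$. Let $R_t\in SO(p)$ send $e_i$ to $e_i\cos t+e_j\sin t$, send $e_j$ to $e_j\cos t-e_i\sin t$, and fix the other basis vectors. For a smooth function $F$ on $SO(p)$, put $\partial_{ij}F(U)=\frac{d}{dt}F(UR_t)|_{t=0}$. On the columns of $U$ this derivative acts by
\begin{equation}\label{eq_rule}
\partial_{ij}u_i=u_j,\qquad\partial_{ij}u_j=-u_i,\qquad\partial_{ij}u_k=0\quad(k\neq i,j).
\end{equation}
We call $S_{ij}=\partial_{ij}\log f(X,U)$ the score of the pair $(i,j)$.

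\begin{lemma}\label{lem_parts}
Let $g=g(X,U)$ be measurable and smooth in $U$, and suppose that $gS_{ij}$ and $\partial_{ij}g$ have finite expectation. Then $\E[gS_{ij}]=-\E[\partial_{ij}g]$.
\end{lemma}

\begin{proof}
For smooth $F$, the integral $\int F(UR_t)\,dU$ does not depend on $t$, by invariance of the Haar measure. Since $SO(p)$ is compact, we may differentiate under the integral, and so $\int\partial_{ij}F\,dU=0$. For fixed $x$, take $F=g(x,\cdot)f(x,\cdot)$, whose derivative is $(\partial_{ij}g+gS_{ij})f$. Then integrate over $x$ and use Fubini's theorem.
\end{proof}

\subsection{Fisher information}

\begin{lemma}\label{lem_fisher}
For $i\neq j$, we have $\displaystyle\E S_{ij}^2\leq\frac{n(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}+2hp$.
\end{lemma}

\begin{proof}
Applying \eqref{eq_rule} twice to \eqref{eq_density} gives
\begin{align*}
S_{ij}&=\frac{\lambda_i-\lambda_j}{\lambda_i\lambda_j}\sum_{m=1}^n\langle X_m,u_i\rangle\langle X_m,u_j\rangle+hp\,(U_{ij}-U_{ji}),\\
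-\partial_{ij}S_{ij}&=\frac{\lambda_i-\lambda_j}{\lambda_i\lambda_j}\sum_{m=1}^n\big(\langle X_m,u_i\rangle^2-\langle X_m,u_j\rangle^2\big)+hp\,(U_{ii}+U_{jj}),
\end{align*}
where $U_{kl}=\langle e_k,u_l\rangle$. Both variables have moments of all orders, so Lemma \ref{lem_parts} with $g=S_{ij}$ yields $\E S_{ij}^2=\E[-\partial_{ij}S_{ij}]$. It remains to insert $\E\langle X_m,u_k\rangle^2=\lambda_k$ and $U_{kk}\leq1$.
\end{proof}

\section{Lower bounds for eigenspaces}

\subsection{Proof of the Bayes risk bound}\label{sec_proof}

\begin{proof}[Proof of Theorem \ref{thm_bayes}]
Let $d=|\II|$. We may assume that $0<d<p$ and that the Bayes risk of $\hat P$ is finite, so that $\E\|\hat P\|_{\HS}^2<\infty$. Write the error in the basis $u_1,\dots,u_p$:
\[
\Delta_{kl}=\langle u_k,(\hat P-P_\II(U))u_l\rangle,\qquad\|\hat P-P_\II(U)\|_{\HS}^2=\sum_{k,l}\Delta_{kl}^2 .
\]
Fix $i\in\II$ and $j\notin\II$. Then $\Delta_{ij}=\langle u_i,\hat Pu_j\rangle$ and $\Delta_{ji}=\langle u_j,\hat Pu_i\rangle$. Since $\hat P$ is a function of $X$ alone, \eqref{eq_rule} gives
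\[
\partial_{ij}\Delta_{ij}=\partial_{ij}\Delta_{ji}=\langle u_j,\hat Pu_j\rangle-\langle u_i,\hat Pu_i\rangle=\Delta_{jj}-\Delta_{ii}-1 .
\]
The score and all $\Delta_{kl}$ are square integrable, so Lemma \ref{lem_parts} applies to $g=(\Delta_{ij}+\Delta_{ji})/2$. It yields
\begin{equation}\label{eq_identity}
1=\E\Big[\frac{S_{ij}}2\,\Delta_{ij}+\frac{S_{ij}}2\,\Delta_{ji}-\Delta_{ii}+\Delta_{jj}\Big].
\end{equation}
By the Cauchy-Schwarz inequality,
\[
1\leq\E\Big[\frac{S_{ij}^2}4+\frac{S_{ij}^2}4+(p-d)+d\Big]\cdot\E\Big[\Delta_{ij}^2+\Delta_{ji}^2+\frac{\Delta_{ii}^2}{p-d}+\frac{\Delta_{jj}^2}{d}\Big].
\]
Divide by the first factor and sum over all pairs $i\in\II$, $j\notin\II$. Each $i$ lies in $p-d$ pairs and each $j$ in $d$ pairs, so every $\Delta_{kl}^2$ receives total weight at most one. Therefore
\begin{equation}\label{eq_general}
\sum_{i\in\II}\sum_{j\notin\II}\Big(\frac{\E S_{ij}^2}2+p\Big)^{-1}\leq\E\|\hat P-P_\II(U)\|_{\HS}^2,
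\end{equation}
and Lemma \ref{lem_fisher} completes the proof.
\end{proof}

\subsection{Application: doubly substochastic weights}\label{sec_substochastic}
Equal sharing of the diagonal is all that the main theorems require. Other weights in \eqref{eq_identity} give the following bound. For $h=0$ it is \cite[Theorem 3]{W2}.

\begin{corollary}
Let $h\geq0$ and $\delta>0$. Let $(x_{ij})_{i\in\II,j\notin\II}$ be a nonnegative matrix whose row and column sums are at most $\delta$, and suppose that
\[
x_{ij}\Big(\frac{n(\lambda_i-\lambda_j)^2}{2\lambda_i\lambda_j}+hp\Big)\leq1\qquad\text{for all }i\in\II,\ j\notin\II.
\]
Then the Bayes risk in \eqref{eq_bayes} is at least $(1+2\delta)^{-1}\sum_{i,j}x_{ij}$.
\end{corollary}

\begin{proof}
Let $B$ be the Bayes risk, which we may assume to be finite. Let $r_i$ and $c_j$ be the row and column sums, and let $T=\sum_{i,j}x_{ij}$. Multiply \eqref{eq_identity} by $x_{ij}$ and sum over all pairs. The Cauchy-Schwarz inequality and Lemma \ref{lem_fisher} then give
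\[
T^2\leq B\Big(\frac12\sum_{i,j}x_{ij}^2\,\E S_{ij}^2+\sum_ir_i^2+\sum_jc_j^2\Big)\leq B(1+2\delta)T.\qedhere
\]
\end{proof}

\subsection{Application: matrix denoising}\label{sec_denoising}
Suppose instead that we observe $X=U\Lambda U^T+\sigma W$, where $\sigma>0$ and $W$ is a symmetric random matrix, independent of $U$, with density proportional to $\exp(-\|W\|_{\HS}^2/4)$. Up to a term that does not depend on $U$, the joint density now satisfies
\[
\log f(x,U)=\frac1{2\sigma^2}\sum_{k=1}^p\lambda_k\langle u_k,xu_k\rangle+hp\tr U .
\]
By \eqref{eq_rule},
\[
-\partial_{ij}S_{ij}=\frac{\lambda_i-\lambda_j}{\sigma^2}\big(\langle u_i,Xu_i\rangle-\langle u_j,Xu_j\rangle\big)+hp\,(U_{ii}+U_{jj}).
\]
The proofs of Lemma \ref{lem_parts} and of \eqref{eq_general} apply unchanged. Since $\E\langle u_k,Xu_k\rangle=\lambda_k$, we get $\E S_{ij}^2\leq(\lambda_i-\lambda_j)^2/\sigma^2+2hp$. Hence, for every $h\geq0$ and every estimator $\hat P$,
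\[
\E\|\hat P-P_\II(U)\|_{\HS}^2\geq\sum_{i\in\II}\sum_{j\notin\II}\Big(\frac{(\lambda_i-\lambda_j)^2}{2\sigma^2}+(h+1)p\Big)^{-1}.
\]
This contains the bound of \cite[Section 4.4]{W1}.

\end{document}
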